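\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\DeclareMathOperator{\artanh}{artanh}

\title{A Direct Proof of the Error Bound for\\ Token-weighted Direct Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Token-weighted Direct Preference Optimization (TwDPO) replaces the optimum of a token-weighted RL objective by a heuristic autoregressive policy. Taking both policies to exist, Huang, Li, Chou and Cardie bound their Total Variation distance when the token weights are within $\delta$ of one and the token log-ratios to the reference policy are at most $C$ in absolute value. Their proof passes through a third policy, the standard DPO optimum. Under the same assumptions, we compare the two policies directly, by summing two elementary inequalities for the exponential function over the tokens. This shows that the distance is at most $\delta\sqrt{2(1+L)}$ and at most $C\sqrt{2(1+L')}$, where $L$ and $L'$ are the mean response lengths of the optimum and the heuristic. The geometric mean of these bounds implies the original theorem with its exact constants. For bounded mean length, the first bound also improves the rate from $\mathcal{O}(\sqrt{\delta})$ to $\mathcal{O}(\delta)$, which is the best possible order.
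\end{abstract}

\section{Introduction}

Direct Preference Optimization (DPO) \citep{dpo2023} rests on a closed-form solution of KL-regularized reward maximization. Once the tokens in the KL penalty carry unequal weights, the analogous formula need not give the optimum. \citet{twdpo2026} use this formula as a heuristic to derive Token-weighted DPO (TwDPO). They justify the step by a bound on the Total Variation (TV) distance between the heuristic policy and the true optimum (their Theorem~1, Appendix~B).

Their proof, the only one we know of, is indirect. It introduces the unweighted objective and its optimum $\pi_{\mathrm{DPO}}$, and bounds the difference between the two objectives. The true optimum is compared with $\pi_{\mathrm{DPO}}$ through the variational identity for KL-regularized objectives. The heuristic is compared with $\pi_{\mathrm{DPO}}$ by a different argument, which symmetrizes a KL divergence to remove a ratio of partition functions. Pinsker's inequality and the triangle inequality then join the two comparisons.

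In this work, we show that the third policy is unnecessary. We keep the original hypotheses: both policies exist, the weights deviate from one by at most $\delta$, and the token log-ratios are bounded by $C$. Our observation is that \textbf{each of $\delta$ and $C$ controls the distance separately}, in each case through a one-line inequality for the exponential function. The factor $\sqrt{\delta C}$ in the original theorem is what results from taking the geometric mean of the two bounds. The only result we cite in the proof is Pinsker's inequality, which the original proof also uses. The conclusion is stronger as well: it is linear in $\delta$, and it does not involve the response length of $\pi_{\mathrm{DPO}}$.

\section{Methodology}

We fix the notations (\S~\ref{sec:notations}) and recall the statement to be proved (\S~\ref{sec:preliminaries}). The whole proof is in \S~\ref{sec:derivation}, and \S~\ref{sec:properties} discusses it.

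\subsection{Notations}
\label{sec:notations}

Prompts $x$ are drawn from $\mathcal{D}$. A response $y=(y^1,\dots,y^{|y|})$ has $|y|\ge1$ tokens. It ends at an end-of-sequence token, which is counted in $|y|$, or at a length cap. A policy $\pi$ is an autoregressive probability distribution on responses:
\[
\pi(y\mid x)=\prod_{t}\pi_t,\qquad \pi_t=\pi(y^t\mid x,y^{<t}).
\]
Sums and products over $t$ run from $1$ to $|y|$. We write $\E_\pi$ for the expectation over $x\sim\mathcal{D}$ and $y\sim\pi(\cdot\mid x)$, and $L_\pi=\E_\pi[|y|]\ge1$ for the mean length.

The symbols $\KL$ and $\TV$ denote divergences \emph{averaged over prompts}, so that $\TV(\pi,\pi')=\E_{x\sim\mathcal{D}}\bigl[\frac12\sum_y|\pi(y\mid x)-\pi'(y\mid x)|\bigr]$. These averages are the ordinary divergences between the joint laws of $(x,y)$. Pinsker's inequality \citep[Lemma~2.5]{tsybakov2009} therefore reads
\begin{equation}
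\label{eq:pinsker}
\TV(\pi,\pi')\le\sqrt{\tfrac12\KL(\pi\,\|\,\pi')}.
\end{equation}

\subsection{Preliminaries}
\label{sec:preliminaries}

The setting is that of \citet[Appendix~B]{twdpo2026}. We are given a reward $r$, a constant $\beta>0$, a reference policy $\pi_{\mathrm{ref}}$ and token weights $w^t=w^t(x,y)$. A weight may depend on the entire response, including later tokens. In their application $w^t=|y|a^t$, where the $a^t$ are normalized attention scores. The token-weighted objective is
\begin{equation}
\label{eq:objective}
J(\pi)=\E_\pi\Bigl[r(x,y)-\beta\sum_t w^t\log\frac{\pi_t}{\pi_{\mathrm{ref},t}}\Bigr].
\end{equation}
The \emph{true optimum} $p$ (their $\pi_{\mathrm{opt}}$) is a policy that maximizes $J$. The \emph{heuristic} $q$ (their $\tilde\pi^*$) is a policy that satisfies
\begin{equation}
\label{eq:heuristic}
r(x,y)=\beta\sum_t w^t\log\frac{q_t}{\pi_{\mathrm{ref},t}}+\beta\log Z(x),
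\end{equation}
where $Z(x)>0$ does not depend on $y$. The value of $Z(x)$ will play no role.

\begin{assumption}[Bounded Weights]
\label{as:weights}
For some $\delta\ge0$, we have $|w^t-1|\le\delta$ for all $x,y,t$.
\end{assumption}

\begin{assumption}[Bounded Log-Ratios]
\label{as:ratios}
For some $C>0$, we have $|\log(\pi_t/\pi_{\mathrm{ref},t})|\le C$ for $\pi\in\{p,q\}$ and all $x,y,t$.
\end{assumption}

In particular $p$, $q$ and $\pi_{\mathrm{ref}}$ have the same support, to which we restrict attention. The theorem of Huang et al.\ states that
\begin{equation}
\label{eq:target}
\TV(p,q)\le\sqrt{\frac{\delta C}{2}}\Bigl(\sqrt{L_{\mathrm{DPO}}+L_p}+\sqrt{L_{\mathrm{DPO}}+L_q}\Bigr).
\end{equation}
Here $L_{\mathrm{DPO}}$ is the mean length of $\pi_{\mathrm{DPO}}$, the maximizer of \eqref{eq:objective} when all weights equal one. We will use only that $L_{\mathrm{DPO}}\ge1$. As is implicit in their statement, the objective values and mean lengths are finite; an infinite mean length makes \eqref{eq:target} vacuous.

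\subsection{Mathematical Derivation}
\label{sec:derivation}

\subsubsection{Comparing the Two Policies}

Let $u_t=\log(q_t/p_t)$. Then $|u_t|\le2C$, and
\[
\KL(p\,\|\,q)=-\E_p\sum_t u_t,\qquad \KL(q\,\|\,p)=\E_q\sum_t u_t.
\]
Substituting \eqref{eq:heuristic} into \eqref{eq:objective} cancels the reference policy. Since $p$ is optimal, we get
\begin{equation}
\label{eq:optimal}
\E_p\sum_t w^tu_t=\frac{J(p)-J(q)}{\beta}\ge0.
\end{equation}
Given a prompt and an unfinished prefix $y^{<t}$, the ratio $e^{u_t}=q_t/p_t$ has mean one under $p$, because the next-token probabilities of $q$ sum to one. The same holds with $p$ and $q$ exchanged. Summing over $t$, which is legitimate because the terms are bounded and the mean lengths are finite, gives
\begin{equation}
\label{eq:meanone}
\E_p\sum_t(e^{u_t}-1)=0,\qquad \E_q\sum_t(1-e^{-u_t})=0.
\end{equation}

\subsubsection{Bounding the Divergence by Each Parameter}

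\paragraph{The bound in $\delta$.}
Suppose $\delta\le\frac12$, so that $v=2w^t-1\ge0$. From $(e^{u_t/2}-v)^2\ge0$ and $e^s\ge1+s$,
\[
e^{u_t}\ge2ve^{u_t/2}-v^2\ge vu_t+1-(v-1)^2.
\]
Since $|v-1|\le2\delta$, this gives $-u_t\le4\delta^2+(e^{u_t}-1)-2w^tu_t$. Sum over $t$ and apply $\E_p$. By \eqref{eq:optimal} and \eqref{eq:meanone},
\begin{equation}
\label{eq:kl-delta}
\KL(p\,\|\,q)\le4\delta^2L_p.
\end{equation}

\paragraph{The bound in $C$.}
Suppose $C\le\frac12$, so that $|u_t|\le1$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$, taken at $s=-u_t$, gives $u_t\le4C^2+(1-e^{-u_t})$. Sum over $t$ and apply $\E_q$. By \eqref{eq:meanone},
\begin{equation}
\label{eq:kl-C}
\KL(q\,\|\,p)\le4C^2L_q.
\end{equation}

\subsubsection{Deriving the Total Variation Guarantee}

Put $A=\sqrt{1+L_p}$ and $B=\sqrt{1+L_q}$. Pinsker's inequality \eqref{eq:pinsker} turns \eqref{eq:kl-delta} and \eqref{eq:kl-C} into
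\[
\TV(p,q)\le\sqrt2\,\delta A,\qquad \TV(p,q)\le\sqrt2\,CB.
\]
Each of these also holds when its parameter exceeds $\frac12$, since $A,B\ge\sqrt2$ and the right-hand side then exceeds one. Finally,
\[
\min\{\delta A,\,CB\}\le\sqrt{\delta C\cdot AB}\le\sqrt{\delta C}\,\frac{A+B}{2}.
\]
We have proved the following.

\begin{theorem}[TwDPO Error Bound]
\label{thm:main}
In the setting of \S~\ref{sec:preliminaries}, let the policy $p$ maximize \eqref{eq:objective} and let the policy $q$ satisfy \eqref{eq:heuristic}. Under Assumptions~\ref{as:weights} and~\ref{as:ratios}, with any $\delta\ge0$ and $C>0$,
\begin{align*}
\TV(p,q)&\le\min\Bigl\{\delta\sqrt{2(1+L_p)},\;C\sqrt{2(1+L_q)}\Bigr\}\\
&\le\sqrt{\frac{\delta C}{2}}\Bigl(\sqrt{1+L_p}+\sqrt{1+L_q}\Bigr).
\end{align*}
Since $L_{\mathrm{DPO}}\ge1$, the bound \eqref{eq:target} of \citet{twdpo2026} follows.
\end{theorem}

\subsection{Properties}
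\label{sec:properties}

\paragraph{Next-token normalization replaces the third policy.}
The proof uses one objective, two policies and one log-ratio $u_t$. It has no need for the closed form of $\pi_{\mathrm{DPO}}$, the variational identity, the comparison of objectives, the symmetrization or the triangle inequality for TV. The fact that takes their place is \eqref{eq:meanone}: probabilities sum to one at every token, and not only over whole responses. No weight appears in \eqref{eq:meanone}, which is why the weights may depend on later tokens.

\paragraph{Exact optimality is not needed.}
Optimality enters only in \eqref{eq:optimal}. Theorem~\ref{thm:main} thus holds for every policy $p$ of finite mean length that satisfies Assumption~\ref{as:ratios} and $J(p)\ge J(q)$.

\paragraph{The rate is linear.}
For fixed $C$ and bounded mean lengths, \eqref{eq:target} is of order $\sqrt\delta$, while the first bound of Theorem~\ref{thm:main} is of order $\delta$. Appendix~\ref{app:tight} gives an example with two-token responses and $C=1$ in which $\TV(p,q)>\delta/4$ for every $0<\delta\le\frac12$. The order $\delta$ therefore cannot be improved.

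\section{Related Work}

\paragraph{Token-level preference optimization.}
DPO is due to \citet{dpo2023}. Its token-level variants include TDPO \citep{tdpo2024}, TIS-DPO \citep{tisdpo2025} and GAW-PO \citep{gawpo2026}. The last of these treats its weighted loss as a surrogate for the KL-regularized problem. The closest work to ours is \citet{twdpo2026}. The setting, the two assumptions, the bound \eqref{eq:target} and the plan of reaching TV through KL bounds are theirs. We use neither of their lemmas.

\paragraph{Bounded likelihood ratios.}
The estimate \eqref{eq:kl-C} is not new in substance. That a small log-ratio gives a quadratically small KL divergence, which then adds up over adaptive steps, underlies the advanced composition theorem of differential privacy \citep{drv2010}. \citet[Remark~3.4]{bun2016} obtain a better constant than the one we need.

\paragraph{Weighted divergences.}
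Inequality \eqref{eq:optimal} says that a weighted KL divergence is nonpositive. The weighted Gibbs inequality \citep[see][Theorem~2.1]{kelbert2017} gives a condition under which such a divergence is nonnegative, whereas \eqref{eq:kl-delta} limits how far apart the policies can be when it is nonpositive. The devices behind \eqref{eq:kl-delta} are standard. Comparing an optimizer with the target is the ``basic inequality'' of M-estimation \citep{vandegeer2000}. The mean-zero term $e^{u}-1$ is the control variate of \citet{schulman2020}, and our lower bound on $e^u$ is a weak form of the Fenchel--Young inequality. Our contribution is to obtain the linear bound for TwDPO from these devices, and to observe that together with \eqref{eq:kl-C} it yields \eqref{eq:target}.

\section{Conclusion}

Under its original assumptions, the TwDPO error bound follows from two estimates, one in the weight deviation and one in the log-ratio bound. Each comes from summing a scalar inequality over tokens. This removes the standard DPO optimum from both the proof and the bound, and it gives the optimal order in $\delta$ for bounded mean length.

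\section*{Limitations}

Like the original theorem, ours takes as given a maximizer of \eqref{eq:objective} and a policy satisfying \eqref{eq:heuristic}. We do not prove that they exist for every reward and choice of weights. The bound is informative only when $\delta$ or $C$ is small compared with the inverse square root of the mean length, and we do not claim that attention weights met in practice lie in this range. We have not optimized the constants.

\appendix

\section{Tightness of the Linear Rate}
\label{app:tight}

This example is not part of the proof of Theorem~\ref{thm:main}. Fix $0<\delta\le\frac12$. Take a single prompt, responses $y\in\{-1,1\}^2$, a uniform reference policy, the reward $r=0$, and the weights
\[
w^1=1+\delta y^1,\qquad w^2=1-\delta y^1.
\]
The weights are positive and average to one. Equation \eqref{eq:heuristic} holds with $q=\pi_{\mathrm{ref}}$ and $Z=1$.

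Given $y^1$, the penalty on the second token is a positive multiple of a KL divergence from the uniform distribution. Hence $p$ draws the second token uniformly. If the first token has mean $\theta\in[-1,1]$, the objective then equals $-\beta f(\theta)$, where
\begin{align*}
f(\theta)&=\frac12\sum_{s=\pm1}(1+s\delta)(1+s\theta)\log(1+s\theta),\\
f'(\theta)&=\delta+\artanh\theta+\frac\delta2\log(1-\theta^2).
\end{align*}
The function $f$ is strictly convex, and $f'(-\delta)<0$ because $\artanh\delta>\delta$. For $z=\delta/2\le\frac14$ we have $\artanh z\le z/(1-z^2)\le8\delta/15$ and $-\log(1-z^2)\le z^2/(1-z^2)\le1/15$. Therefore
\[
f'(-\delta/2)\ge\delta-\frac{8\delta}{15}-\frac{\delta}{30}>0,
\]
and the minimizer satisfies $-\delta<\theta<-\delta/2$. Since $|\log(1\pm\theta)|\le\log2$, Assumption~\ref{as:ratios} holds with $C=1$. The mean lengths are $L_p=L_q=2$, and
\[
\TV(p,q)=\frac{|\theta|}{2}>\frac\delta4.
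\]

\end{document}
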